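# Communication-Optimal Distributed Learning with Randomly Split Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication $N$ agents need to minimize an empirical risk when each stores $m$ points of a randomly split dataset. For arbitrary local data, the links of a ring must carry on the order of $\sqrt\kappa$ vectors, where $\kappa$ is the condition number, however much local training is done. For randomly split data, we design an algorithm under which every link carries only $\tilde{\mathcal O}(1+\sqrt{\kappa/(Nm)})$ vectors, and every agent makes the same number of passes over its data. The result holds on every connected graph and for all smooth convex losses. No data are moved or copied, and the dimension enters only through logarithms. In the usual learning regime $\kappa\le Nm$, training therefore costs as much communication as computing one average, up to logarithmic factors. We prove matching lower bounds on both messages and gradient evaluations. If a fraction $\alpha$ of the data, not identified to the agents, is arbitrarily heterogeneous, the cost grows by $\sqrt{\alpha\kappa}$, which is optimal on rings. We also cover convex and weakly convex problems.

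## I. Introduction

When many devices train a common model, traffic on the links often costs more than computation at the nodes. In the standard formulation, each of $N$ agents stores $m$ data points, and each point $h$ defines a loss $f_h:\mathbb R^n\to\mathbb R$. With $M=Nm$, the agents must solve

$$\min_{x\in\mathbb R^n}\ F(x)=\frac1M\sum_{h=1}^M f_h(x)\tag{1}$$

by exchanging vectors with their neighbors.

Ren, Bastianello, Johansson and Parisini [1] treat expensive communication and large datasets together, by running $\tau$ variance-reduced local steps between rounds of ADMM. The aim is for work on a large local dataset to replace communication. Their guarantee requires a step-size that shrinks with $\tau$, as does its recent improvement [2]. For arbitrary local data there is also a hard limit: with $L$-smooth losses and $\mu$-strongly convex costs, $\Omega(\sqrt\kappa)$ exchanges are needed, where $\kappa=L/\mu$, even if local computation is free [3], [4].

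The experiment in [1] is of a more benign kind. Agents on a ring hold equal shares of a single dataset. We ask how little communication suffices when such shares are drawn at random. Up to logarithmic factors, the answer is

$$1+\sqrt{\frac{\kappa}{Nm}}\quad\text{vectors per link of a spanning tree.}\tag{2}$$

The condition number is divided by the amount of data in the *whole network*, and the topology does not appear.

This paper makes three contributions.

- We design Recursive Local Training (RLT), which attains (2) on every connected graph and for all smooth convex losses. It evaluates $\tilde{\mathcal O}(M+\sqrt{M\kappa})$ component gradients, spread evenly over the agents.
- We allow a fraction $\alpha$ of the data to be arbitrary, without the agents knowing which points these are. This adds $\sqrt{\alpha\kappa}$ to (2). We derive corresponding bounds for convex and weakly convex problems.
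- We prove that (2) is optimal on every graph, for both messages and gradient evaluations, and that the term $\sqrt{\alpha\kappa}$ is optimal on rings.

**Table I.** Vectors per link for strongly convex problems, without logarithmic factors.

| Algorithm [Ref.] | Network | Requirement | Vectors per link |
|---|---|---|---|
| Accelerated gossip [4], [5] | any | none | $\sqrt{\kappa\chi}$ |
| Local training [6], [7] | any | none | $\chi+\sqrt{\kappa\chi}$ |
| Acc-SONATA [11] | any | similar Hessians | $\sqrt{\chi(1+\delta_H/\mu)}$ |
| AccSVRS [12] | star | similar Hessians | $1+N^{-1/4}\sqrt{\delta_H/\mu}$ |
| SPAG [14] | star | i.i.d. data, least squares | $1+\sqrt{\kappa/m}$ |
| DSVRG [16] | star | extra copies of data, $\kappa\lesssim M$ | $1$ |
| SVRG without replacement [17] | star | random split, least squares, $\kappa\lesssim M$ | $1$ |
| RLT [this work] | any | random split | $1+\sqrt{\kappa/M}$ |

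Here $\chi$ is the ratio of the largest to the smallest nonzero Laplacian eigenvalue, and $\delta_H$ bounds the difference between local and global Hessians.

### A. Comparison with the state of the art

Accelerated gossip methods [4], [5] are optimal in rounds for worst-case data and graphs, and randomized local training matches them when $\kappa\ge\chi$ [6], [7]. DADAO [8] counts individual messages and uses at least on the order of $\sqrt\kappa$ per agent. Bandwidth constraints are studied in [9] for stochastic oracles with bounded variance. None of these guarantees exploits a random split of a finite dataset.

A second line of work assumes that the local Hessians are uniformly close [10]–[13], or derives this for least squares and certain linear models [14]. For general smooth convex losses, uniform convergence can require a number of samples proportional to the dimension [15]. Our analysis does not use uniform convergence.

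Three works are closest to ours. Lee, Lin, Ma and Yang [16] pass the SVRG iterate from machine to machine. They couple sampling with replacement to the random split, but need extra copies of data points. Shamir [17] removes the copies for least squares, leaving general losses open. We obtain the same traffic, up to logarithms, for all smooth convex losses by a different algorithm, and we also settle the range $\kappa>M$. Jin, Karmarkar, Sidford and Wang [18] show that one sample of size $b$ can be reused across accurately solved subproblems, at the cost of $\tilde{\mathcal O}(1+\sqrt{\kappa/b})$ full gradients. A sample as large as one agent's dataset corresponds to $\sqrt{\kappa/m}$ vectors per link, which (2) improves by a factor $\sqrt N$.

Several ingredients are borrowed. Random rounding as a way to reuse randomness is due to Saks and Zhou [19]. Our outer loop is Catalyst [20], and our inner step has the form used in DANE [10] and SVRP [21]. Its analysis is a stability argument in the spirit of [22], and the recursion resembles recursive preconditioning [23]. The lower bounds use Nesterov's chain [24], distributed as in [3], [25]. Our contribution is a sampling scheme that keeps every subproblem on a short stretch of the network and preserves the randomness of the split through all levels of the recursion.

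*Outline.* Section II gives the model and the algorithm. Section III states and discusses the bounds, and Section IV concludes. The appendices contain the proofs.

*Notation.* For a nonempty set $I$, we write $f_I=|I|^{-1}\sum_{h\in I}f_h$. The norm is Euclidean. A quadratic has *curvature* $\nu$ if its Hessian is $\nu$ times the identity. The symbols $\mathcal O$ and $\Omega$ hide universal constants, and $\tilde{\mathcal O}$ also hides powers of logarithms of the problem parameters.

## II. Problem Formulation and Algorithm Design

### A. Problem formulation

**Assumption 1.** The $N\ge2$ agents communicate over a connected undirected graph.

Fix a spanning tree and number the agents in depth-first order. Each tree edge then lies on at most two of the tree paths that join consecutive agents. Agent $i$ owns the storage *slots* $(i-1)m+1,\dots,im$. Slot $j$ holds the loss $f_{\pi(j)}$, where $\pi$ is a permutation, and we call $\pi(j)$ its *label*.

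**Assumption 2.** Every $f_h$ is convex and $L$-smooth.

**Assumption 3.** The cost $F$ is $\mu$-strongly convex, with minimizer $x^*$.

**Assumption 4.** Each slot belongs to a set $\mathcal C$ independently with probability $\alpha\in[0,1/16]$. The losses are arbitrary and may depend on $\mathcal C$. Given $\mathcal C$ and the losses, $\pi$ is uniform among the permutations that fix every element of $\mathcal C$.

Slots and labels in $\mathcal C$ are *atypical*, and the others are *typical*. The agents know $\alpha$ but not $\mathcal C$. The case $\alpha=0$ is a random split of an arbitrary dataset, and includes i.i.d. data. The general case includes independent samples from agent-specific distributions $(1-\alpha)\mathsf P+\alpha\mathsf Q_i$. For $\alpha>1/16$, the bound we seek is already attained by accelerated gradient descent with gradients summed along the tree.

A message consists of one vector in $\mathbb R^n$ and $\mathcal O(1)$ scalars. The agents share random bits that are independent of the data, and the initial point is fixed in advance.

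### B. Algorithm design

RLT is a recursive procedure. A call receives a set $P$ of slots, a quadratic $q$ of curvature $\nu\ge0$, a starting point $x_0$ and a relative accuracy $\eta\in(0,1)$. It minimizes

$$\Phi=f_{\pi(P)}+q,$$

which is known to be $\sigma$-strongly convex. All calls share an integer $\tau$, the number of training steps, and $R=400\tau^5$. Each call sets

$$
\begin{gathered}
b=\Big\lfloor\frac{|P|}{4R\tau}\Big\rfloor,\qquad
\rho=200L\Big(\alpha+\frac1{b+1}\Big),\qquad \beta=\nu+\rho,\\
\theta=\sqrt{\frac{\sigma}{\sigma+\rho}},\qquad
K=\Big\lceil\frac4\theta\ln\frac2{\theta\eta}\Big\rceil .
\end{gathered}\tag{3}
$$

*Outer iterations.* The call performs $K$ accelerated proximal iterations. Iteration $k$ approximately minimizes

$$\Psi_k(x)=\Phi(x)+\frac\rho2\|x-w_k\|^2$$

by $\tau$ training steps, starting from $y_0=w_k$.

*Training steps.* Step $t$ selects a batch $P_t\subset P$ of $b$ slots. A recursive call then minimizes $f_{\pi(P_t)}+q_t$, where

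$$q_t(x)=\langle\nabla\Psi_k(y_t)-\nabla f_{\pi(P_t)}(y_t),x\rangle+\frac\beta2\|x-y_t\|^2.\tag{4}$$

If $b=0$, the training step is a gradient step.

*Choice of batches.* Uniform batches would be scattered over the network, so we localize them. Cut the first $4R\tau b$ slots of $P$ into $R$ consecutive *blocks* of $4\tau b$ slots. Each outer iteration picks one block $Z$ uniformly and sets $U=\emptyset$. For $t=0,\dots,\tau-1$, it does the following:

1. Draw $b$ distinct slots uniformly from $P$.
2. Keep those that lie in $U$. Replace the others by equally many distinct slots drawn uniformly from $Z\setminus U$.
3. Call the resulting set $P_t$, and add it to $U$.

All batches lie in $Z$. When $\alpha=0$, their label sets are nevertheless independent uniform subsets of $\pi(P)$, because one unused slot is as good as another.

*Quantization.* The point $y_\tau$ depends on where the data are stored. Later batches would therefore not be random with respect to it. To erase this dependence, we draw a dither $u_k$ uniformly from $[0,1)$ and round every coordinate:

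$$
\mathcal Q_k(y)=\Delta_k\Big\lfloor \frac{y}{\Delta_k}+u_k\mathbf 1\Big\rfloor,
\qquad
\Delta_k=\frac{\theta^2\|\nabla\Phi(w_k)\|}{6\sqrt n\,(L+\nu)}.\tag{5}
$$

If $\Delta_k=0$, we set $\mathcal Q_k\equiv w_k$.

> **Algorithm 1.** $\mathrm{RLT}(P,q,\sigma,x_0,\eta)$
>
> 1. Set the parameters (3), and let $w_0=x_0$.
> 2. For $k=0,\dots,K-1$:
>    - Set $y_0=w_k$. If $b\ge1$, draw $Z$ and $P_0,\dots,P_{\tau-1}$.
>    - For $t=0,\dots,\tau-1$, compute $\nabla\Psi_k(y_t)$ and set
>      - $y_{t+1}=y_t-\nabla\Psi_k(y_t)/\beta$ if $b=0$;
>      - $y_{t+1}=\mathrm{RLT}\big(P_t,q_t,\beta,y_t,1/(8\sqrt M)\big)$ if $b\ge1$.
>    - Set $x_{k+1}=\mathcal Q_k(y_\tau)$ and $w_{k+1}=x_{k+1}+\frac{1-\theta}{1+\theta}(x_{k+1}-x_k)$.
> 3. Return $x_K$.

*Implementation.* The *span* of $P$ is the interval $[\min P,\max P]$. The agent that owns $\min P$ stores the $\mathcal O(1)$ vectors of the call. In a training step, a token crosses the span and returns, carrying $y_t$ and accumulating the gradients in (4). A second trip delivers the input of the recursive call and retrieves its output.

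A training step thus evaluates one gradient per slot of $P$, and sends $\mathcal O(1)$ messages between each pair of consecutive agents in the span. A call whose slots all belong to one agent is local training and sends nothing. The blocks and batches of all calls form the *schedule*, which depends only on the shared random bits.

## III. Convergence Analysis and Discussion

### A. Upper bounds

**Theorem 1 (Strongly convex case).** *Let Assumptions 1–4 hold, and let $\varepsilon,\delta\in(0,1)$. For a sufficiently large universal constant $C$, set*

$$
\tau=\Big\lceil C\ln\frac{nM\kappa\ln(e/\varepsilon)}{\delta}\Big\rceil,\qquad
T=\tau\Big(1+\sqrt{\alpha\kappa}+\tau^3\sqrt{\frac\kappa M}\Big)\ln\frac{2\kappa}\varepsilon .
$$

*Run $\hat x=\mathrm{RLT}(\{1,\dots,M\},0,\mu,x_0,\varepsilon)$. In expectation, each link carries $\mathcal O(T)$ messages and the gradient in each slot is evaluated $\mathcal O(T)$ times. With probability at least $1-\delta$,*

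$$\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|,\tag{6}$$

*and all these counts are simultaneously $\mathcal O(T+\tau^7)$.*

The probability is over $\mathcal C$, $\pi$ and the shared random bits. The theorem has the following consequences without strong convexity.

**Corollary 1 (Convex case).** *Let Assumptions 1, 2 and 4 hold, and let $F$ have a minimizer within distance $D$ of $x_0$. With probability at least $1-\delta$, the agents can find $\hat x$ with $F(\hat x)-\min F\le\varepsilon$ using*

$$\tilde{\mathcal O}\Big(1+\sqrt{(\alpha+1/M)LD^2/\varepsilon}\Big)$$

*messages per link and gradients per slot.*

**Corollary 2 (Nonconvex case).** *Let Assumptions 1 and 4 hold. Suppose that every $f_h$ is $L$-smooth, that $f_h+\frac\omega2\|\cdot\|^2$ is convex for some $\omega\in(0,L]$, and that $F(x_0)-\inf F\le D_0$. With probability at least $1-\delta$, the agents can find $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$ using*

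$$\tilde{\mathcal O}\Big(\big(1+\omega D_0/\varepsilon^2\big)\big(1+\sqrt{(\alpha+1/M)L/\omega}\big)\Big)$$

*messages per link and gradients per slot.*

The classification problem in [1] has this form, with $\omega$ equal to half the weight of its nonconvex regularizer. If $\alpha=0$ and $M\ge L/\omega$, the communication bound depends on $L$ only through logarithms.

### B. Lower bounds

We use a coordinate version of the model in [3], [4]. Let $x_0=0$. Each agent has a set of *known* coordinates, which is initially empty. A *black-box algorithm* repeatedly takes one of two actions:

- An agent evaluates one of its losses and its gradient at a point supported on its known coordinates. It then knows the coordinates in the support of that gradient.
- An agent sends a message to a neighbor, who learns all the coordinates known to the sender.

Actions are chosen by a randomized scheduler that sees all previous answers at no cost. The output must be supported on coordinates known to some agent.

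This model allows unlimited local training and arbitrarily long messages. It contains the methods of [1] started at zero. It also contains RLT, since (5) preserves zero coordinates.

**Theorem 2 (Optimality).** *Let $\kappa\ge2$, $\varepsilon\le1/(12M)$ and $\alpha\in[0,1/16]$. In each case below there is a distribution over problems satisfying Assumptions 2–4, of dimension $\mathcal O(\sqrt\kappa\ln(1/\varepsilon))$, such that the stated bounds hold in expectation for every black-box algorithm that achieves (6) with probability at least $5/6$.*

1. *On every connected graph, the algorithm sends $\Omega(NT_*)$ messages and evaluates $\Omega(MT_*)$ gradients, where*
$$T_*=\Big(\frac1{\ln M}+\sqrt{\frac\kappa M}\Big)\ln\frac1\varepsilon .$$
2. *On a ring, the algorithm sends $\Omega\big(N\sqrt{\alpha\kappa}\ln(1/\varepsilon)\big)$ messages.*

RLT uses only $N-1$ links. For randomly split data, Theorems 1 and 2 therefore show that the total number of messages needed on any connected graph is $N+\sqrt{N\kappa/m}$, up to logarithmic factors.

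### C. Discussion

*1) Large datasets.* Statistical considerations usually lead to a regularization $\mu\gtrsim L/M$. For randomly split data, each link then carries polylogarithmically many vectors. This holds even when $m\ll\kappa$, so that no single agent has enough data to precondition the problem.

*2) Heterogeneous agents.* Theorem 1 can be applied with $m=1$, treating each local cost as a single loss. Arbitrarily different local costs then need $\tilde{\mathcal O}(1+\sqrt{\kappa/N})$ messages per link, provided that the agents are placed on the graph at random.

*3) Memory and latency.* An agent stores $\mathcal O(\log M)$ vectors and no gradient table. The token makes $\mathcal O(NT)$ consecutive hops in expectation. On a ring this is at most, up to logarithms, the number of rounds used by accelerated gossip. On well-connected graphs, RLT can save traffic at the price of higher latency.

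*4) Limitations.* RLT needs a spanning tree and a shared schedule, which ADMM does not. Its constants and logarithmic factors are large, so it is a complexity result and we make no claim about practical performance. Corollary 2 gives no gain over gradient descent on the tree when $\omega$ is comparable to $L$.

## IV. Concluding Remarks

When data are split at random, local computation can replace almost all communication. On any connected network, the optimal number of messages per agent equals the optimal number of passes over the data, up to logarithmic factors. It remains open whether a gossip method can attain this bound, and whether the logarithmic dependence on the dimension can be removed.

## Appendix A: Proof Sketch of the Main Theorem

*Step 1 (Lemmas 1 and 2).* We define an ideal call that rounds exact proximal points. It converges at the accelerated rate, and its iterates do not depend on where the data are stored.

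*Step 2 (Lemmas 3 and 4).* From a starting point with this independence property, each training step contracts the error in expectation. The proof uses stability under the addition of one data point.

*Step 3 (Lemma 5).* After $\tau$ steps the error is far below the grid size. The real and ideal calls thus produce the same rounded point with high probability, and the data can be used again.

*Step 4 (Theorem 1).* A recursive call makes at most $R/2$ further calls, each of which covers a given location with probability at most $1/R$. The load on that location is therefore dominated by the top level.

## Appendix B: Preliminary Analysis

We allow the top call to have any quadratic $q$ of nonnegative curvature and any valid $\sigma\le L$. We write $\kappa=L/\sigma$, $\varepsilon$ and $K_0$ for its condition number, accuracy and number of outer iterations.

### A. Parameter bounds

**Lemma 1.** *Let $\tau\ge\ln(23M)$. Then:*

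1. *Every call satisfies $1+L/\beta\le M$ and $\theta^{-2}\le214M\kappa$.*
2. *Every call below the top satisfies $K\tau\le R/2$.*
3. *We have $K_0\tau=\mathcal O(T)$ and $K_0=\mathcal O(\sqrt\kappa\ln(2\kappa/\varepsilon))$.*
4. *There are at most $2K_0M$ outer iterations in total.*

*Proof.* Since $b+1\le M$, we have $1+L/\beta\le1+M/200\le M$. At the top, $1/(b+1)\le\min\{1,1600\tau^6/M\}$, so

$$\theta^{-2}\le1+200\kappa\big(\alpha+\min\{1,1600\tau^6/M\}\big)\le214\kappa .$$

This gives claim 3.

Let primes denote the parameters of a child call. Then $\sigma'=\beta\ge\rho$, and

$$\frac{\rho'}{\rho}\le\frac{b+1}{b'+1}\le\min\{4R\tau,M\}.$$

Hence $\theta'^{-2}\le\min\{5R\tau,2M\}$, which completes claim 1. It also gives $K'\le10\sqrt{R\tau}\ln(23M)$. Therefore $K'\tau\le10\sqrt R\,\tau^{5/2}=R/2$, which is claim 2.

Depth $j$ contains at most $K_0(R/2)^j$ outer iterations, and is reached only if $(4R\tau)^j\le M$. Summing over $j$ proves claim 4. ∎

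### B. The ideal call

The *ideal call* uses the same parameters and dithers as the real one, but sets $x_{k+1}=\mathcal Q_k(\arg\min\Psi_k)$. It depends on $\pi$ only through the set $\pi(P)$.

**Lemma 2.** *Let $x_\Phi$ minimize $\Phi$. For all values of the dithers, the ideal call satisfies $\|x_K-x_\Phi\|\le\eta\|x_0-x_\Phi\|$.*

*Proof.* Translate so that $x_\Phi=0$, and let

$$H(w)=\min_x\big\{\Phi(x)+\tfrac\rho2\|x-w\|^2\big\}-\min\Phi .$$

This Moreau envelope is $\rho$-smooth and $\rho\theta^2$-strongly convex, with minimum $H(0)=0$. Put $v_0=x_0$ and $v_{k+1}=x_k+(x_{k+1}-x_k)/\theta$. Then $w_k=(x_k+\theta v_k)/(1+\theta)$. Define

$$E_k=H(x_k)+\tfrac{\rho\theta^2}2\|v_k\|^2 .$$

First omit the rounding. Let $g=\nabla H(w_k)$ and $s=(1-\theta)v_k+\theta w_k$, so that $\theta s=w_k-(1-\theta)x_k$. The new points are $x^+=w_k-g/\rho$ and $v^+=s-g/(\rho\theta)$. Smoothness and strong convexity give

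$$
\begin{aligned}
H(x^+)&\le(1-\theta)H(x_k)+\theta\langle g,s\rangle-\tfrac{\rho\theta^3}2\|w_k\|^2-\tfrac1{2\rho}\|g\|^2,\\
\tfrac{\rho\theta^2}2\|v^+\|^2&\le\tfrac{\rho\theta^2}2\big((1-\theta)\|v_k\|^2+\theta\|w_k\|^2\big)-\theta\langle g,s\rangle+\tfrac1{2\rho}\|g\|^2 .
\end{aligned}
$$

The right-hand sides sum to $(1-\theta)E_k$.

Rounding adds a vector $e$ to $x^+$ and $e/\theta$ to $v^+$. Since $\Phi$ is $(L+\nu)$-smooth, $\|e\|\le\sqrt n\Delta_k\le\theta^2\|w_k\|/6$. Also,

$$\|w_k\|\le\max\{\|x_k\|,\|v_k\|\}\le\theta^{-1}\sqrt{2E_k/\rho}.$$

The inequality $\|\nabla H\|^2\le2\rho H$ shows that $\sqrt H$ is $\sqrt{\rho/2}$-Lipschitz. Therefore

$$\sqrt{E_{k+1}}\le\sqrt{(1-\theta)E_k}+\sqrt\rho\,\|e\|\le(1-\theta/4)\sqrt{E_k}.$$

As $E_0\le\rho\|x_0\|^2$, we obtain $\|x_K\|\le\sqrt2\,\theta^{-1}e^{-K\theta/4}\|x_0\|\le\eta\|x_0\|$. ∎

## Appendix C: Convergence Analysis for RLT

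### A. Key bounds

Fix $\mathcal C$ and the losses. We say that a call is *mixed* if its inputs and its label set $I=\pi(P)$ are fixed, and $\pi$ is uniform among the bijections $P\to I$ that fix each element of $P\cap\mathcal C$. The top call is mixed by Assumption 4.

Let $p=|P|$ and, if $b\ge1$, let $a=2\alpha+1/(8b)\le1/4$. An outer iteration is *regular* if $b=0$, or if the fraction of atypical slots is at most $a$ in both $P$ and $Z$.

In the next two lemmas we consider step $t$ of a regular iteration of a mixed call with $b\ge1$. We condition on $Z$, on the earlier batches of this iteration, and on the restriction of $\pi$ to their union $U$. Labels in $\pi(U)$ are *seen*. The batches are independent of $\pi$, so the unseen typical labels remain uniformly arranged on $P\setminus(U\cup\mathcal C)$. Write $B=\pi(P_t)$.

**Lemma 3.** *The label set $B$ has the following properties.*

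1. *It can be coupled with a uniform $b$-subset $\tilde B$ of $I$ so that $\mathbb E|B\setminus\tilde B|^2\le22a^2b^2$.*
2. *There is a random label $h^+\in I\setminus B$ such that, given $B^+=B\cup\{h^+\}$, the label $h^+$ is uniform in $B^+$. Moreover, $\Pr(h^+=h\mid B)\ge1/(2p)$ for every typical $h\in I\setminus B$.*

*Proof.* The seen part of $B$ has the same law as the seen part of $\tilde B$, so we take them to be equal. Both sets then have the same number $j$ of unseen labels. Let $d$ and $\tilde d$ be the numbers of atypical labels among these.

Given the atypical labels, the remaining unseen labels of $B$ and $\tilde B$ are uniform subsets of the unseen typical labels, of sizes $j-d$ and $j-\tilde d$. Realize both as initial segments of one random ordering. Then $|B\setminus\tilde B|\le\max\{d,\tilde d\}$.

Since $|U|\le|Z|/4$, the variable $d$ is, given $j$, hypergeometric with mean at most $4ab/3$. Also, $\tilde d\le|\tilde B\cap\mathcal C|$, which is hypergeometric with mean at most $ab$. A hypergeometric variable with mean $s$ has second moment at most $s^2+s$. Using $ab\ge1/8$, we get

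$$\mathbb E(d^2+\tilde d^2)\le\tfrac{25}9a^2b^2+\tfrac73ab\le22a^2b^2 .$$

For claim 2, draw the batch one slot at a time and continue for one extra draw. Let $h^+$ be the resulting label. The $b+1$ draws are exchangeable, which gives the uniformity.

Condition on the first $b$ draws and their labels. A seen label outside $B$ comes next with probability $1/(p-b)$. The extra draw is replaced with probability $(p-|U|-j)/(p-b)$. At least $3|Z|/4$ slots are available as replacements, and at most $|Z|/4$ of them are atypical. The replacement is therefore typical with probability at least $2/3$. Its label is then uniform among the remaining unseen typical labels, of which there are at most $p-|U|-j$. Each of them thus has probability at least $2/(3p)$. ∎

Let $\Psi$ be the proximal cost of the iteration, and let $x^\circ$ be its minimizer. Define

$$
\begin{gathered}
G_h(x)=\nabla f_h(x)-\nabla f_h(x^\circ),\qquad
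V(x)=\frac1p\sum_{h\in I}\|G_h(x)\|^2,\\
W(x)=V(x)+L\beta\|x-x^\circ\|^2 .
\end{gathered}
$$

**Lemma 4.** *Let $\Psi$ and $y$ be fixed, and let $x_B$ minimize $f_B+q_t$, with $y_t=y$ in (4). Then $\mathbb E\,W(x_B)\le W(y)/4$.*

*Proof.* By (3),

$$\frac L{b\beta}\le\frac1{100},\qquad \frac{aL}\beta\le\frac1{100}.\tag{7}$$

For any $A\subset I$, put

$$\zeta_A=\sum_{h\in A}G_h(y)-\frac bp\sum_{h\in I}G_h(y),\qquad e_A=\frac{L\|\zeta_A\|^2}{b^2\beta}.$$

Let $x_A$ be the unique solution of

$$\sum_{h\in A}G_h(x)+b\beta(x-x^\circ)=\zeta_A.\tag{8}$$

We have $\nabla\Psi(y)=p^{-1}\sum_{h\in I}G_h(y)+\beta(y-x^\circ)$, so for $A=B$ this is the optimality condition for $x_B$.

Take the inner product of (8) with $x_A-x^\circ$, and use the cocoercivity inequality $\|G_h(x)\|^2\le L\langle G_h(x),x-x^\circ\rangle$. This gives

$$L\beta\|x_A-x^\circ\|^2\le e_A,\qquad \sum_{h\in A}\|G_h(x_A)\|^2\le\frac b4\,e_A.\tag{9}$$

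We first bound $e_B$ and $e_{B^+}$. Let $r=\|y-x^\circ\|$, so that $\|G_h(y)\|\le Lr$. Sampling without replacement gives $\mathbb E\|\zeta_{\tilde B}\|^2\le bV(y)$. Moreover, $\|\zeta_B-\zeta_{\tilde B}\|\le2Lr|B\setminus\tilde B|$. By Lemma 3 and (7),

$$\mathbb E\,e_B\le\frac{2L}{b\beta}V(y)+176\Big(\frac{aL}\beta\Big)^2L\beta r^2\le\frac{W(y)}{50}.\tag{10}$$

Since $\|\zeta_{B^+}-\zeta_B\|\le Lr$, we also have

$$\mathbb E\,e_{B^+}\le\big(50^{-1/2}+\tfrac1{100}\big)^2W(y)\le\frac{W(y)}{40}.\tag{11}$$

Next we split $V(x_B)$ into three parts. By (9), the labels in $B$ contribute at most $e_B/4$. The atypical labels contribute at most $aL^2\|x_B-x^\circ\|^2\le e_B/100$.

It remains to consider a typical $h\notin B$. For $A=B$, the left side of (8) is $b\beta$-strongly monotone. Its value at $x_{B\cup\{h\}}$ is $\zeta_B+G_h(y)-G_h(x_{B\cup\{h\}})$. Hence

$$\|x_B-x_{B\cup\{h\}}\|\le\frac{\|G_h(y)\|+\|G_h(x_{B\cup\{h\}})\|}{b\beta}.$$

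Smoothness and (7) then imply

$$\|G_h(x_B)\|^2\le3\|G_h(x_{B\cup\{h\}})\|^2+\tfrac1{5000}\|G_h(y)\|^2 .$$

By the second claim of Lemma 3, followed by (9) and (11),

$$
\begin{aligned}
\mathbb E\,\frac1p\sum_{h\in I\setminus(B\cup\mathcal C)}\|G_h(x_{B\cup\{h\}})\|^2
&\le2\,\mathbb E\|G_{h^+}(x_{B^+})\|^2\\
&=\frac2{b+1}\,\mathbb E\sum_{h\in B^+}\|G_h(x_{B^+})\|^2\le\frac{W(y)}{80}.
\end{aligned}
$$

Adding the three parts and the distance term in (9), we obtain

$$\mathbb E\,W(x_B)\le\Big(\frac1{200}+\frac1{5000}+\frac3{80}+\frac1{5000}+\frac1{50}\Big)W(y)\le\frac{W(y)}4.\qquad∎$$

**Lemma 5.** *Let $\delta_0=1300\,nM^{5/2}\kappa\,2^{-\tau/2}$. Suppose that a mixed call has $J$ outer iterations, including those of its descendants. The probability that all of them are regular and the output differs from that of the ideal call is at most $J\delta_0$.*

*Proof.* We use induction on $|P|$. If the real and ideal calls differ, then some real outer iteration, *started from the ideal point $w_k$*, fails to return the ideal $x_{k+1}$. The ideal $w_k$ depends only on the fixed inputs, on $I$ and on $u_0,\dots,u_{k-1}$. It is therefore independent of $\pi$ and of the randomness of iteration $k$.

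By a union bound, it suffices to treat one iteration with a fixed starting point $w$ and a fixed block for which the iteration is regular. We show that it fails, with all its descendants regular, with probability at most $(1+\tau J')\delta_0$. Here $J'$ is the iteration count of a child, with $J'=0$ if $b=0$, so that $J=K(1+\tau J')$. If $\nabla\Phi(w)=0$, both calls return $w$. Assume otherwise.

Suppose first that $b\ge1$, and let $B_t=\pi(P_t)$. Define $\bar y_0=w$, and let $\bar y_{t+1}$ be the output of the *ideal* child call built from $B_t$ and $\bar y_t$. Then $\bar y_t$ is a function of $B_0,\dots,B_{t-1}$ and of the dithers of the earlier children.

*The children are mixed.* Let $\varsigma$ be any permutation of $Z\setminus\mathcal C$, extended by the identity. The map

$$(\pi,P_0,\dots,P_{\tau-1})\mapsto(\pi\circ\varsigma^{-1},\varsigma P_0,\dots,\varsigma P_{\tau-1})$$

preserves the joint law and leaves every $B_s$ unchanged. Condition on all the $B_s$, on $P_t$ and on the dithers of the earlier children. Taking for $\varsigma$ the permutations of $P_t\setminus\mathcal C$ shows that the typical labels of $B_t$ are uniformly arranged on $P_t\setminus\mathcal C$.

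The child call built from $\bar y_t$ is therefore mixed. By induction and a union bound over $t$, the probability that all descendants are regular and $y_\tau\ne\bar y_\tau$ is at most $\tau J'\delta_0$.

*The points $\bar y_t$ converge.* The function $\sqrt W$ is $\sqrt{L^2+L\beta}$-Lipschitz, and $\sqrt{W(x)}\ge\sqrt{L\beta}\,\|x-x^\circ\|$. Lemma 2 gives

$$\|\bar y_{t+1}-x_{B_t}\|\le\frac{\|\bar y_t-x_{B_t}\|}{8\sqrt M}.$$

Since $1+L/\beta\le M$, it follows that

$$\sqrt{W(\bar y_{t+1})}\le\tfrac98\sqrt{W(x_{B_t})}+\tfrac18\sqrt{W(\bar y_t)}.$$

Under the conditioning of Lemma 4, and given the earlier dithers, $\bar y_t$ is fixed. That lemma and Minkowski's inequality yield

$$\mathbb E\,W(\bar y_{t+1})\le(11/16)^2\,\mathbb E\,W(\bar y_t)\le\tfrac12\mathbb E\,W(\bar y_t).$$

Consequently,

$$\mathbb E\|\bar y_\tau-x^\circ\|\le2^{-\tau/2}\sqrt M\,\|w-x^\circ\|\le2^{-\tau/2}\sqrt M\,\frac{\|\nabla\Phi(w)\|}\beta.\tag{12}$$

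If $b=0$, put $\bar y_t=y_t$. Then $y_{t+1}-x^\circ=-(p\beta)^{-1}\sum_{h\in I}G_h(y_t)$ and $\beta\ge200L$, so (12) holds in this case too.

*The rounded points agree.* The dither $u_k$ is independent of $\bar y_\tau$. Two scalars at distance $s$ are rounded differently with probability at most $s/\Delta_k$. Summing over coordinates, and using (5), (12) and Lemma 1, we find

$$
\Pr\big(\mathcal Q_k(\bar y_\tau)\ne\mathcal Q_k(x^\circ)\big)
\le\frac{\sqrt n\,\mathbb E\|\bar y_\tau-x^\circ\|}{\Delta_k}
\le\frac{6n\sqrt M\,(L+\nu)}{\beta\theta^2}\,2^{-\tau/2}\le\delta_0 .
$$

Adding the two failure probabilities completes the induction. ∎

### B. Theorem 1

*Accuracy.* The schedule is independent of $\mathcal C$. Consider an iteration with $b\ge1$, and let $A$ be its set $P$ or its block $Z$. Then $|A|\ge4\tau b$, and Markov's inequality applied to $e^{|A\cap\mathcal C|}$ gives

$$\Pr\big(|A\cap\mathcal C|>a|A|\big)\le e^{(e-1)\alpha|A|-a|A|}\le e^{-\tau/2}.$$

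By Lemmas 1 and 5, the top call differs from the ideal call with probability at most

$$2K_0M\big(\delta_0+2e^{-\tau/2}\big).$$

Since $K_0=\mathcal O(\sqrt\kappa\ln(2\kappa/\varepsilon))$, this is at most $\delta/2$ for $C$ large enough. Lemma 2 then gives (6).

*Cost.* Fix a *location*, meaning a slot or the gap between two consecutive slots. For a call, let $X$ count the training steps, its own and those of its descendants, whose set $P$ has this location in its span. Put $s=1/(4R\tau)$. We claim that every call satisfies

$$\ln\mathbb E\,e^{sX}\le4sK\tau.\tag{13}$$

If $b=0$, then $X\le K\tau$. Otherwise, induction and Lemma 1 give $\mathbb E\,e^{sX'}\le e^{2sR}$ for the count $X'$ of any child. The blocks have disjoint spans, so in each outer iteration the chosen block covers the location with probability at most $1/R$. The schedules of different outer iterations are independent, as are those of the children given their batches. Hence

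$$\ln\mathbb E\,e^{sX}\le sK\tau+K\ln\Big(1+\frac{e^{2sR\tau}-1}R\Big)\le sK\tau+\frac{3K}{4R}=4sK\tau,$$

which proves (13).

For the top call, Jensen's inequality gives $\mathbb EX\le4K_0\tau=\mathcal O(T)$. There are fewer than $2M$ locations. By Markov's inequality, with probability at least $1-\delta/2$ they all satisfy

$$X\le4K_0\tau+4R\tau\ln(4M/\delta)=\mathcal O(T+\tau^7).$$

The gradient in a slot is evaluated at most $X$ times, and a gap is crossed by $\mathcal O(X)$ messages. Each link serves at most two gaps, which completes the proof. ∎

### C. Corollaries 1 and 2

For Corollary 1, we may assume $\varepsilon\le LD^2$, since otherwise $x_0$ suffices. Run RLT with

$$\sigma=\varepsilon/D^2,\qquad q=\tfrac\sigma2\|\cdot-x_0\|^2,\qquad \eta^2=\sigma/(L+\sigma).$$

The minimizer of $\Phi=F+q$ lies within distance $D$ of $x_0$, and $\min\Phi\le\min F+\varepsilon/2$. Therefore

$$F(\hat x)\le\Phi(\hat x)\le\min\Phi+\tfrac{L+\sigma}2\eta^2D^2\le\min F+\varepsilon .$$

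For Corollary 2, use the convex $2L$-smooth losses $f_h+\frac\omega2\|\cdot\|^2$. Starting from $z_0=x_0$, compute $z_{j+1}$ by a top call from $z_j$ with

$$q(x)=\omega\|x-z_j\|^2-\tfrac\omega2\|x\|^2,\qquad\sigma=\omega,\qquad\eta=\omega/(3L).$$

The cost $\Phi_j=F+\omega\|\cdot-z_j\|^2$ is $\omega$-strongly convex and $3L$-smooth. The sequence produced by ideal calls does not depend on $\pi$. Thus, after dividing $\delta$ by the number of calls, a union bound shows that the real and ideal sequences agree with probability at least $1-\delta/2$. The cost bounds fail with probability at most $\delta/2$.

Let $d_j$ be the distance from $z_j$ to the minimizer of $\Phi_j$. Lemma 2 gives

$$F(z_{j+1})\le\Phi_j(z_{j+1})\le F(z_j)-\tfrac\omega2d_j^2+\tfrac{3L}2\eta^2d_j^2\le F(z_j)-\tfrac\omega3d_j^2 .$$

It also gives $\|\nabla F(z_{j+1})\|\le2\omega d_j+L\eta d_j\le3\omega d_j$. Hence $\sum_j\|\nabla F(z_{j+1})\|^2\le27\omega D_0$, and $\lceil27\omega D_0/\varepsilon^2\rceil$ calls suffice. One additional full gradient per call identifies the best iterate. ∎

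## Appendix D: Proof of the Lower Bounds

### A. The hard problem

Fix an integer $k\in[1,M]$, and let $c=k(\kappa-1)/(4M)$. Let $r\in(0,1)$ solve $r+1/r=2+1/c$. Then

$$\ln(1/r)\le\min\{c^{-1/2},\ \ln(6M)\}.$$

Set $H=\lfloor\ln(1/(2\varepsilon))/\ln(1/r)\rfloor$ and $n=2H$. Since $c\le\kappa/4$, we have $n=\mathcal O(\sqrt\kappa\ln(1/\varepsilon))$. Since $\varepsilon\le1/(12M)$, we have $H\ge1$ and

$$H=\Omega\Big(\Big(\frac1{\ln M}+\sqrt{\frac{k\kappa}M}\Big)\ln\frac1\varepsilon\Big).\tag{14}$$

Write $[x]_j$ for coordinate $j$, with $[x]_0=1$, and define the *terms*

$$\ell_j(x)=([x]_j-[x]_{j+1})^2\quad(0\le j<n),\qquad \ell_n(x)=(1-r)[x]_n^2 .$$

Each term will be assigned to exactly $k$ slots. The loss in a slot is $\frac\mu2\|x\|^2$ plus $(L-\mu)/8$ times the sum of its terms. It is $\mu$-strongly convex and $L$-smooth, and

$$F(x)=\frac\mu2\|x\|^2+\frac{\mu c}2\sum_{j=0}^n\ell_j(x).$$

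Differentiation shows that $[x^*]_j=r^j$. Every point supported on the first $H$ coordinates is therefore at distance at least $r^H\|x^*\|/\sqrt2>\varepsilon\|x^*\|$ from $x^*$.

Coordinates become known in increasing order. Let *phase $j$* begin when some agent first knows coordinate $j$, and end when some agent first knows coordinate $j+1$. To end the phase, a slot holding $\ell_j$ must be evaluated at a point with $[x]_j\ne0$. Achieving (6) requires completing phases $1,\dots,H$.

### B. Theorem 2

*Claim 1.* Take $k=1$, and assign the terms to independent uniform slots. The losses in the slots are exchangeable, so this distribution satisfies Assumption 4 for every $\alpha$.

Fix $j$, the randomness of the algorithm and the slots of all terms other than $\ell_j$. Consider the run in which $\ell_j$ is deleted. The real run coincides with it until the slot holding $\ell_j$ is evaluated at a point with $[x]_j\ne0$.

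List the agents in the order in which they learn coordinate $j$ in the run without $\ell_j$. This list is independent of the slot of $\ell_j$. Its first agent holds $\ell_{j-1}$, and each later one must receive a message after phase $j$ begins. If the real phase ends after fewer than $\lfloor N/2\rfloor$ messages, then the owner of $\ell_j$ is among the first $\lfloor N/2\rfloor$ agents on the list. This has probability at most $1/2$.

The expected number of such short phases among the first $H$ is thus at most $H/2$. By Markov's inequality, it exceeds $3H/4$ with probability at most $2/3$. With probability at least $5/6-2/3=1/6$, all $H$ phases are completed and at least $H/4$ of them are not short. The expected number of messages is therefore at least $H\lfloor N/2\rfloor/24$.

The same argument, listing the evaluated slots, shows that a phase ends within $\lfloor M/2\rfloor$ evaluations with probability at most $1/2$. The expected number of evaluations is at least $H\lfloor M/2\rfloor/24$. Claim 1 follows from (14).

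*Claim 2.* If $\alpha M<64$, claim 1 applies. Otherwise take $k=\lceil\alpha M/8\rceil$. Choose two arcs of the ring, each of $\lceil N/4\rceil$ agents, at distance at least $(N-1)/4$ from each other. The number of atypical slots in each arc is binomial with mean at least $\alpha M/4\ge16$. By Chebyshev's inequality, both arcs contain at least $k$ atypical slots with probability at least $1/2$.

On this event, assign all even terms to $k$ atypical slots of the first arc, and all odd terms to $k$ atypical slots of the second. Off this event, assign no terms. All typical slots hold the same loss, so Assumption 4 is satisfied.

On the event, each phase must carry its new coordinate from one arc to the other, which takes at least $(N-1)/4$ messages. With probability at least $1/2-1/6=1/3$, the event occurs and all $H$ phases are completed. The expected number of messages is at least $H(N-1)/12$, and (14) proves the claim. ∎
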